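# The Price of a Single Stop: Tight Limits on the Efficiency of a Mobility Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how efficient the best pure Nash equilibrium can be guaranteed to be in the mobility game of Chremos and Malikopoulos, with efficiency measured by total time. Travelers share an origin and a destination, follow simple routes in single-seat vehicles, and must stop at one hub on the way. For polynomial latencies of degree $p$ with nonnegative coefficients, we show that the worst-case Price of Stability equals that of arbitrary unweighted congestion games. It is $1+1/\sqrt3$ for linear latencies and $p+1-o(1)$ as $p$ grows, compared with $4/3$ and $\Theta(p/\ln p)$ without the stop. The lower bound holds under every pricing mechanism that depends only on stops and payments. We also prove a lower bound of $p+1-o(1)$ when the two legs of a trip may overlap, and in ordinary routing games in which all travelers but one share an origin and a destination.

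## I. INTRODUCTION

### A. Motivation

A mobility operator often meets its travelers only at transport hubs, so hubs are a natural place to offer incentives. Chremos and Malikopoulos [1] model such a system as a *mobility game*. All travelers have the same origin and destination, and each selects a route, a hub, and a payment. The authors argue that equilibria are nearly optimal in large populations, and they propose designing hub prices that achieve the best possible equilibrium.

There is reason to be optimistic about this program. Without hubs, a common origin and destination guarantee an equilibrium within a factor $4/3$ of the optimum under linear latencies [2]. General congestion games have no such guarantee. This leads to our question: *How much of the benefit of a common origin and destination survives one stop, if the operator may design the hub prices and select the equilibrium?* In the worst case, none of it does.

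### B. Literature Review

Unweighted congestion games have pure-strategy Nash equilibria (NE) [3]. The *Price of Stability* (PoS) compares the best of them with the optimum [4]. Its worst-case value is $1+1/\sqrt3$ for linear latencies [5], [6]. Christodoulou and Gairing [7] found the exact value $\Lambda_p$ for every degree $p$. These lower bounds give different players different strategy sets. Weighted games behave differently [8].

For networks with one origin–destination pair, Fotakis [2] showed that the PoS is at most the much smaller nonatomic Price of Anarchy; see also [9]. The *worst* equilibrium enjoys no such improvement under linear latencies [10]. Etesami et al. [11] give upper bounds on the PoS of a related game with charging stops. To our knowledge, neither the exact PoS of routing with a stop nor our bounds for two origin–destination pairs were known.

We use two earlier ideas. The combination of heavily shared resources with resources shared by two players comes from [5], [7]. The switch in Appendix B is a simplified form of the one that Fortune, Hopcroft, and Wyllie [12] built for the disjoint paths problem.

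### C. Contribution of this Paper

Our contributions, for polynomial latencies with nonnegative coefficients, are the following:

1. we prove a lower bound for simple routes with one required stop that holds under all hub mechanisms (Theorem 1), and show that it is exact for every degree (Corollary 1);
2. we show that symmetric congestion games already have worst-case PoS $\Lambda_p$ (Corollary 3);
3. we show that one traveler with a different origin and destination raises the worst-case PoS of ordinary routing from $\Theta(p/\ln p)$ to $p+1-o(1)$ (Theorem 2); and
4. we obtain the lower bound $p+1-o(1)$ for mobility games in which the two legs of a trip may overlap (Corollary 4).

### D. Organization of the Paper

Section II defines the game. Section III states and discusses the results, Section IV evaluates the bounds, and Section V concludes. The longer proofs are in the appendices.

## II. MODELING FRAMEWORK

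We consider the game of [1] with one type of service, which has one seat and unit congestion weight. The load $J_e$ of a road is then the number of travelers on it.

**Definition 1.** An *instance* consists of $n$ travelers, a directed multigraph with origin $o$ and destination $d$, a service rate $\sigma(v)>0$ at each node, and one latency function $c$ common to all roads. The function $c$ is a polynomial of degree $p\ge1$ with nonnegative coefficients.

The latency in [1] is $c(x)=\xi_1x+\xi_2$.

**Definition 2.** An *action* of traveler $i$ consists of a simple $o$–$d$ path $\rho_i$, a hub $v_i$ on that path, and a payment $\pi_i$. At an action profile $a$, the traveler's time is
$$T_i(a)=\sum_{e\in\rho_i}c(J_e)+\frac{|\{k:v_k=v_i\}|}{\sigma(v_i)}.$$

As in the utility function of [1], every traveler waits at some hub. As in [1, Definition 5], that hub lies on the route.

**Definition 3.** A *hub mechanism* $\varphi$ is a family of real functions $\varphi_i$ of all travelers' hubs and payments. Traveler $i$ maximizes $\varphi_i-T_i$.

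The mechanism may be tailored to the instance and to each traveler. This covers the quadratic pricing, the wallet disincentive, and the prospect-theoretic terms of [1].

**Definition 4.** Let $T(a)=\sum_iT_i(a)$ and $T^*=\min_aT(a)$. The PoS is the infimum of $T(a)/T^*$ over pure-strategy NE, and is infinite if there is none.

**Remark 1.** The efficiency bound in [1] concerns a ratio of utilities, which include transfers and can be negative. We measure time instead, and we do not use that bound.

## III. ANALYSIS AND PROPERTIES

We first recall two results. In a congestion game, each player selects a set of resources and pays the sum of their latencies. The game is *symmetric* if all players have the same strategy set. For unweighted games whose latencies have degree at most $p$ and nonnegative coefficients, the PoS is at most [7]
$$\Lambda_p=\max_{r>1}\frac{(2^pp+2^p-1)r^{p+1}-(p+1)r^p+1}{(2^p+p-1)r^{p+1}-(p+1)r^p+2^pp-p+1}. \tag{1}$$
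Moreover, $\Lambda_p\le p+1$ and $\Lambda_p=p+1-o(1)$. If the strategies are all the $o$–$d$ paths of a network, the PoS is at most [2]
$$N_p=\bigl(1-p(p+1)^{-(p+1)/p}\bigr)^{-1}=\Theta(p/\ln p).$$

### A. Price of Stability Analysis

Put $\Delta=c(2)-c(1)$ and $q=c(1)/\Delta$. For $0<y<1$, define
$$\alpha=\frac{1-y^{p+1}}{p+1},\qquad \beta=1-y-\alpha,\qquad R(y)=\frac{1+q\beta}{y^{p+1}+\alpha+q\beta},$$
and let $\Lambda(c)=\sup_yR(y)$.

**Theorem 1.** *Fix a latency $c$ as in Definition 1 and $\varepsilon>0$. For every sufficiently large $n$, there is an instance with $n$ travelers and latency $c$ in which, under every hub mechanism, every pure-strategy NE $a$ satisfies*
$$T(a)\ge(\Lambda(c)-\varepsilon)\,T^*.$$

*Proof.* See Appendix C. ∎

The construction has two kinds of trips. Inefficient trips use an entire congested trunk and the rows of several arrays. Efficient trips use part of the trunk and the columns of those arrays. Occupied rows make the columns expensive, which keeps travelers from switching to efficient trips.

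The difficulty is that occupied columns also make the rows expensive, which could stabilize an efficient profile. We therefore add bypasses around the rows. Their prices are tuned so that, however many travelers take efficient trips, one of them gains slightly by leaving. The bypasses are not needed in either of the two profiles that we compare, so they cost nothing in the ratio. Finally, the requirement to pass one hub lets us encode these trips in a network.

**Corollary 1.** *Over all instances of degree at most $p$, the supremum of the PoS is exactly $\Lambda_p$. This holds both for $\varphi\equiv0$ and when the PoS of each instance is first minimized over all hub mechanisms.*

*Proof.* For $\varphi\equiv0$, the game is a congestion game on roads and hubs, so (1) is an upper bound in both cases. For $c(x)=x^p$, we have $q=1/(2^p-1)$. Put $r=1/y$ and multiply the numerator and denominator of $R(y)$ by $(p+1)(2^p-1)r^{p+1}$. The result is the fraction in (1). Hence $\Lambda(c)=\Lambda_p$, and Theorem 1 applies. ∎

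Thus no hub mechanism has a better worst-case guarantee than charging nothing.

**Corollary 2.** *For $c(x)=\xi_1x+\xi_2$ with $\xi_1>0$ and $\xi_2\ge0$, no hub mechanism guarantees a PoS below $1+\sqrt{\xi_1/(3\xi_1+2\xi_2)}$. For $\xi_2=0$, the best guarantee is exactly $1+1/\sqrt3$.*

*Proof.* With $z=1-y$, we have $R(y)=(2+qz^2)/(2-2z+(q+1)z^2)$ and $q=1+\xi_2/\xi_1$. Let $t=(2q+1)^{-1/2}$. At $z=2t/(1+t)$, the ratio equals $1+t$. The upper bound for $\xi_2=0$ is $\Lambda_1=1+1/\sqrt3$. ∎

**Corollary 3.** *Symmetric unweighted congestion games with latencies of degree at most $p$ and nonnegative coefficients have worst-case PoS exactly $\Lambda_p$.*

*Proof.* Combine (1) with Lemma 1 in Appendix A for $c(x)=x^p$. ∎

### B. Trips with Two Legs

Theorem 1 uses the fact that a route cannot cross itself. We now show that the growth of the PoS with $p$ does not depend on this. A *two-pair game* is an ordinary routing game, without stops or payments, in which $n$ travelers choose simple $o$–$h$ paths and $n'$ travelers choose simple $h$–$d$ paths.

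**Theorem 2.** *Consider two-pair games in which every road has latency $x^p$.*

*(i) For every $p\ge1$, the supremum of the PoS over games with $n'=1$ is at least*
$$L_p=(p+1)\,\frac{2^{p+1}+1}{2^{p+1}+2p+1}.$$

*(ii) As $p\to\infty$, there are games with $n'=n$ and PoS at least $p+1-O(p^22^{-p/2})$.*

*Proof.* See Appendix D. ∎

Both bounds are within an exponentially small additive term of the upper bound $\Lambda_p$. In particular, the guarantee $N_p$ fails after adding a single traveler, even for linear latencies, since $L_1=10/7>4/3$.

**Corollary 4.** *Modify Definition 2 so that a trip is any simple $o$–$v_i$ path followed by any simple $v_i$–$d$ path, with roads counted once per traversal. As $p\to\infty$, there are instances with latency $x^p$ whose PoS is at least $p+1-O(p^22^{-p/2})$ under every hub mechanism. For $\varphi\equiv0$, these instances have a pure-strategy NE.*

*Proof.* See Appendix E. ∎

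## IV. NUMERICAL RESULTS

Table I evaluates the formulas for small degrees. At degree four, the required stop roughly doubles the worst-case ratio.

**Table I.** Worst-case PoS.

| Setting | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| One pair, no stop: $N_p$ [2] | 1.33 | 1.63 | 1.90 | 2.15 |
| One additional traveler: lower bound $L_p$ | 1.43 | 2.08 | 2.96 | 4.02 |
| One pair, one stop: exact value $\Lambda_p$ | 1.58 | 2.36 | 3.32 | 4.40 |

## V. CONCLUDING REMARKS

We showed that one required stop makes the best equilibrium of a mobility game as inefficient, in the worst case, as that of any unweighted congestion game of the same degree.

### A. Implementation

A better guarantee requires restricting the instances or using instruments that observe routes. More travelers, better hub prices, and coordination on a good equilibrium are not enough, even in combination.

### B. Limitations and Future Work

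Our results concern pure-strategy equilibria, and our networks grow with the number of travelers. They also contain cycles and have only one hub with a short wait. These two features are linked: if everyone must pass a given node of an acyclic network, the routes are all the paths of a subnetwork, and $N_p$ applies.

We do not determine the exact PoS for acyclic networks with several usable hubs, for two-pair games, or for overlapping legs. Corollary 4 is informative only for large $p$.

## APPENDIX A: PROOF OF LEMMA 1

A resource of *weight* $\lambda\ge0$ has latency $\lambda c(\cdot)$.

**Lemma 1.** *Fix $y\in(0,1)$. There are symmetric $n$-player congestion games with such resources whose PoS is at least $R(y)-o(1)$ as $n\to\infty$.*

*Proof.* **Parameters.** Let $k=\lfloor yn\rfloor\ge1$ and $z=1-k/n$. For $1\le m\le n$, set
$$f_m=z\,\frac{c(n-zm+2)}{c(n)},\qquad F_m=\frac{f_m+\dots+f_n}{n-m+1}.$$
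Let $\delta_m=F_m-F_{m+1}$ for $m<n$, and $\delta_n=0$. Then
$$f_m=F_m+(n-m)\delta_m. \tag{2}$$
Expanding $f_m-F_m$ in consecutive differences gives, for $m<n$,
$$\delta_m=\frac12\cdot\frac{\sum_{l=m}^{n-1}(n-l)(f_l-f_{l+1})}{\sum_{l=m}^{n-1}(n-l)}.$$
Since $c$ is convex and strictly increasing, the differences $f_l-f_{l+1}$ are positive and nonincreasing. Increasing $m$ removes the largest term from this weighted average, so $\delta_1\ge\dots\ge\delta_{n-1}>0$.

Define $\mu_\ell=(\delta_\ell-\delta_{\ell+1})/\Delta\ge0$ for $1\le\ell<n$. Telescoping gives
$$\Delta\sum_{\ell\ge m}\mu_\ell=\delta_m,\qquad \Delta\sum_\ell\mu_\ell\min\{m-1,\ell\}=F_1-F_m. \tag{3}$$
Put $K=nc(1)\sum_\ell\mu_\ell=qn\delta_1$.

**The game.** A *passage of price* $\kappa$ is a group of $n$ resources of weight $\kappa/c(1)$, of which a user selects any one. A user pays at least $\kappa$, and can always pay exactly $\kappa$ by selecting a resource that nobody else uses. The resources of the game are:

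- a *trunk* of $n$ resources, each of weight $1/(nc(n))$;
- an *entrance*, which is a passage of price $F_1+\delta_1$;
- for each $\ell$ with $\mu_\ell>0$, a *block* consisting of an $n\times n$ array of resources of weight $\mu_\ell$ and a *bypass*, which is a passage of price $\mu_\ell\bigl(nc(1)+(\ell+\tfrac12)\Delta\bigr)$.

Every player may use strategies of two types. A *row strategy* takes the entire trunk and, in each block, any one row or the bypass. A *column strategy* takes any $k$ trunk resources, the entrance, and any one column in each block.

**No NE contains a column strategy.** Suppose that an NE has $m\ge1$ column players.

In each block, they use distinct columns. Otherwise some column is unused, and moving there from a shared column lowers the load that the player meets in every row. Likewise, no row is shared.

A row player can therefore pay $\mu_\ell(nc(1)+m\Delta)$ in block $\ell$ by taking a row alone. If $\ell\ge m$, this is less than the price of the bypass, so all $n-m$ row players occupy rows of that block. By (3), each column player pays at least
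$$K+(n-m)\delta_m$$
in the blocks.

Trunk loads differ by at most one. Otherwise some column player uses a heavier resource but not a resource that is lighter by at least two, and gains by exchanging them. The average trunk load is $n-zm$, so every trunk load is at most $n-zm+1$.

Now let one column player switch to a row strategy. The $zn$ additional trunk resources cost at most $f_m$ in total. In each block, the player takes the cheaper of the bypass and an unused row, which crosses $m-1$ occupied columns. By (3), the blocks then cost at most
$$K+\Delta\sum_\ell\mu_\ell\min\{m-1,\ell+\tfrac12\}\le K+F_1-F_m+\delta_1/2.$$
The player also saves the entrance. By (2), the change in cost is at most
$$f_m+\bigl(F_1-F_m+\delta_1/2\bigr)-(n-m)\delta_m-(F_1+\delta_1)=-\delta_1/2<0,$$
a contradiction.

**The ratio.** At every NE, each player thus pays $1$ on the trunk and at least $K$ in the blocks. For comparison, give all players column strategies with distinct columns and distinct entrance resources. Assign them the $n$ cyclic intervals of length $k$ on the trunk, so that every trunk load is $k$. Hence
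$$\mathrm{PoS}\ge\frac{1+K}{(k/n)\,c(k)/c(n)+K+F_1+\delta_1}.$$
As $n\to\infty$, the first term of the denominator tends to $y^{p+1}$. Also,
$$F_1\to\int_0^1(1-y)\bigl(1-(1-y)w\bigr)^p\,dw=\alpha,$$
and (2) gives $(n-1)\delta_1=f_1-F_1\to\beta$. Thus $K\to q\beta$ and $\delta_1\to0$, and the bound tends to $R(y)$. ∎

## APPENDIX B: PROOF OF LEMMA 2

**Lemma 2.** *Consider a finite family of at least two nonempty sets of resources. There is a network with nodes $o,h,d$, containing each resource as a road, in which the resource sets used by simple $o$–$d$ paths through $h$ are exactly the members of the family.*

*Proof.* **An acyclic network with forbidden pairs.** Order the resources and represent them by disjoint roads. For each member of the family, add private connectors that lead from a source $s$ through its resources, in order, to $d$. Call this acyclic network $D$.

For every two connectors that belong to different members, mark one road on each as a *pair*. Subdivide the connectors so that all pairs are disjoint. An $s$–$d$ path that contains no complete pair uses the connectors of only one member. Such paths therefore correspond exactly to the members. Denote the pairs by $(e_t^0,e_t^1)$, $1\le t\le N$.

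**Switches.** Add nodes $o_0,\dots,o_N$ and $s_0,\dots,s_N$, with $o_0=s_0=h$, $o_N=o$, and $s_N=s$. For each $t$ and $i\in\{0,1\}$, add nodes $X_t^i,Y_t^i,Z_t^i$ and the roads
$$o_t\to Y_t^i\to X_t^i\to o_{t-1},\qquad s_{t-1}\to X_t^{1-i}\to Z_t^i\to s_t,\qquad Z_t^i\to Y_t^i.$$
Replace each road $e_t^i=(u,v)$ of $D$ by $u\to Z_t^i$ and $Y_t^i\to v$.

Let $P$ be a simple $o$–$d$ path through $h$. We trace it in both directions from $h$. Suppose that $o_{t-1}$ occurs at or before $h$, and $s_{t-1}$ at or after $h$, as is true for $t=1$.

1. The predecessor of $o_{t-1}$ is $X_t^i$ for some $i$. The successor of $s_{t-1}$ must then be $X_t^{1-i}$.
2. The in-neighbors of $X_t^i$ are $Y_t^i$ and $s_{t-1}$. The latter occurs later on $P$, so the predecessor is $Y_t^i$.
3. The out-neighbors of $X_t^{1-i}$ are $Z_t^i$ and $o_{t-1}$. The latter occurs earlier, so the successor is $Z_t^i$.
4. The in-neighbors of $Y_t^i$ are $o_t$ and $Z_t^i$, and the out-neighbors of $Z_t^i$ are $s_t$ and $Y_t^i$. Simplicity forces $o_t$ to precede $Y_t^i$ and $s_t$ to follow $Z_t^i$.

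By induction, $P$ begins with a path from $o$ to $s$ that uses no resource and makes one choice $i_t$ in each switch. All sequences of choices are possible. Of the nodes outside $D$, this initial path leaves only $Y_t^{1-i_t}$ and $Z_t^{1-i_t}$ unused.

The rest of $P$ is therefore an arbitrary $s$–$d$ path in $D$ with each $e_t^{i_t}$ deleted and each $e_t^{1-i_t}$ subdivided. As the choices vary, these are exactly the paths that contain no complete pair. ∎

## APPENDIX C: PROOF OF THEOREM 1

**Lemma 3.** *Consider a routing game with finitely many profiles, a positive optimum, and roads of latency $\lambda_ec$, where $\lambda_e\ge0$. Replace each road $e$ by a chain of $\lfloor M\lambda_e\rfloor+1$ roads of latency $c$. For large $M$, every NE of the new game is an NE of the old one, and every strict NE of the old game is an NE of the new one. All costs divided by $M$ converge to the old costs.*

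*Proof.* Routes correspond bijectively, and $(\lfloor M\lambda_e\rfloor+1)/M\to\lambda_e$. There are finitely many strict inequalities between costs in the old game, and all of them persist for large $M$. ∎

*Proof of Theorem 1.* By Lemma 1, for a suitable $y$ and every large $n$, there is a symmetric game with PoS greater than $\Lambda(c)-\varepsilon$. Encode its strategies by Lemma 2, giving weight zero to all other roads. The routing game on the paths through $h$ has the same PoS.

Apply Lemma 3 and set $\sigma(h)=1$. Let $T^\circ\ge T^*$ be the least total time among profiles in which everyone stops at $h$. In those profiles the total wait is $n^2$, which does not depend on $M$. So, for large $M$, every such profile whose routes form an NE of the routing game has total time at least $(\Lambda(c)-\varepsilon)T^\circ$. Fix such an $M$, and set $1/\sigma(v)=\Lambda(c)T^\circ$ for all $v\ne h$.

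Take any hub mechanism and any NE $a$. If someone stops at a node other than $h$, that traveler's wait alone gives $T(a)\ge\Lambda(c)T^*$. Otherwise, a traveler can move to any other route through $h$ while keeping the same hub and payment. This changes neither $\varphi_i$ nor the wait. The routes therefore form an NE of the routing game, and the bound follows. ∎

## APPENDIX D: PROOF OF THEOREM 2

*Proof.* By Lemma 3, we may use roads with arbitrary nonnegative weights. Let $n=2k$ and $\Delta=2^p-1$. For $1\le j\le k$, define, independently of Appendix A,
$$\delta_j=\frac{(n-j+1)^p-(n-j)^p}{n^p},\qquad\mu_j=\frac{\delta_j}{\Delta},\qquad\kappa_j=k\mu_j+(j+2)\delta_j.$$
Then
$$\sum_{j=m}^k\delta_j=\Bigl(\frac{n-m+1}{n}\Bigr)^p-2^{-p},\qquad\sum_{j=1}^k\mu_j=2^{-p}. \tag{4}$$

**The network.** Take nodes $u_0=o,u_1,\dots,u_k=h$ and $w_k=h,w_{k-1},\dots,w_0=d$. A *highway* of weight $(n+1)^{-p}$ joins $o$ to $h$. For each $j$, *zone* $j$ consists of:

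- $k$ disjoint *crossings* $e_{j,1},\dots,e_{j,k}$, which are roads of weight $\mu_j$;
- zero-weight roads from $u_{j-1}$ to the tail of each crossing, and from the head of each crossing to $u_j$;
- zero-weight roads that complete the *row* $w_j\to e_{j,1}\to\dots\to e_{j,k}\to w_{j-1}$;
- $n'$ *direct* roads from $w_j$ to $w_{j-1}$, one of weight $\kappa_j$ and the others of weight $2^{-p}\kappa_j$.

For $0\le j<k$, let $U_j$ consist of $u_0,\dots,u_j$, $w_0,\dots,w_j$, and the endpoints of the crossings in zones $1,\dots,j$. All roads entering $U_j$ end at $w_j$. All roads leaving it, except the highway, start at $u_j$. Hence a simple $o$–$h$ path never re-enters $U_j$, and a simple $h$–$d$ path never leaves it.

A traveler of the first pair thus takes either the highway or a *side route*, which uses one or more consecutive crossings in every zone. A traveler of the second pair takes the row or a direct road in every zone. If row $j$ is empty, someone pays at least $\kappa_j$ in zone $j$: either the road of weight $\kappa_j$ is used, or another direct road is shared.

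**At every NE, the first pair uses only the highway.** Suppose that $m\ge1$ travelers take side routes. If $m>k$, each pays at least $2^{-p}$ by (4), and would pay at most $(k/(n+1))^p<2^{-p}$ on the highway. So $m\le k$.

Suppose that row $j$ is empty for some $j\ge m$. Each side traveler then uses one crossing in zone $j$, since dropping extra crossings is profitable. These crossings are distinct, since otherwise one could move to an empty crossing. A traveler of the second pair who pays at least $\kappa_j$ in this zone could move to the row and pay
$$k\mu_j+m\delta_j\le\kappa_j-2\delta_j. \tag{5}$$
This contradicts equilibrium, so all rows $j\ge m$ are occupied.

Each side traveler therefore pays at least $2^p\mu_j=\mu_j+\delta_j$ in zones $j\ge m$, and at least $\mu_j$ in the others. By (4), the total is at least $((n-m+1)/n)^p$. Moving to the highway costs only $((n-m+1)/(n+1))^p$, again a contradiction.

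**The ratio.** The second pair pays at least $k\mu_j$ in zone $j$. Every NE therefore costs at least
$$n\Bigl(\frac n{n+1}\Bigr)^p+k2^{-p}. \tag{6}$$
Summing (4) over $m$ gives
$$\sum_j\kappa_j\le2+\sum_{l=k+1}^n\Bigl(\frac ln\Bigr)^p\le3+n\,\frac{1-2^{-p-1}}{p+1}.$$
For comparison, put $k$ travelers on the highway, $k$ on distinct crossings in each zone, and the second pair on distinct direct roads. This costs at most
$$n2^{-p}+\bigl(1+(n'-1)2^{-p}\bigr)\Bigl(3+n\,\frac{1-2^{-p-1}}{p+1}\Bigr). \tag{7}$$

For $n'=1$, the ratio of (6) to (7) tends to $L_p$ as $n\to\infty$, which proves (i).

For $n'=n=2\lceil2^{p/2}\rceil$, expression (6) is at least $n(1-O(p2^{-p/2}))$, and (7) is at most $n\bigl(1/(p+1)+O(2^{-p/2})\bigr)$. This proves (ii). ∎

## APPENDIX E: PROOF OF COROLLARY 4

*Proof.* Use the weighted network for Theorem 2(ii), with each traveler controlling one path of each pair. The deviations in Appendix D remain strictly profitable:

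- Changing crossings in a zone with an empty row does not affect the second leg.
- The move in (5) saves at least $2\delta_j$ on the second leg and adds at most $\delta_j$ to the first.
- Moving to the highway cannot make the second leg more expensive.

Thus (6) and (7) still apply. Lemma 3 and the choice of service rates in Appendix C give the bound under every hub mechanism.

For existence, let $p\ge2$ and put everyone on the highway. In each zone, put one traveler on the row and the others on distinct direct roads of weight $2^{-p}\kappa_j$. Since $k\mu_j<\kappa_j<3k2^p\mu_j$, every change of the second leg alone strictly raises its cost.

A traveler who changes to a side route either meets an occupied row in zone $j$, or vacates that row at an extra cost greater than $\delta_j$. In both cases, the traveler's total cost in the zone rises by at least $\mu_j+\delta_j$. These increases sum to $1$, which exceeds the saving on the highway.

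The profile is therefore a strict NE, and it survives the subdivision in Lemma 3. For $\varphi\equiv0$, stopping elsewhere is unprofitable once the other service rates are small enough. ∎
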